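# A Short Proof of a Corrected Strong Convergence Theorem for Generalized Equilibrium Problems and Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Zhang and Su on a viscosity extragradient method for a generalized equilibrium problem, a variational inequality and a sequence of nonexpansive mappings. Two examples on the real line show that it is false as printed. We give a short, self-contained proof of its full conclusion under the added condition $\alpha_n=o(\lambda_n)$ and $\alpha_n=o(2\alpha-r_n)$, and we remove its two bounded-variation hypotheses. The added condition is necessary whenever $\lambda_n/\alpha_n$ and $(2\alpha-r_n)/\alpha_n$ have limits in $[0,\infty]$.

**Keywords:** nonexpansive mapping, generalized equilibrium, variational inequality, viscosity approximation, counterexample.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. To a bifunction $F:C\times C\to\mathbb R$ and a mapping $A:C\to H$ we attach the solution sets
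$$EP=\{z\in C: F(z,y)+\langle Az,y-z\rangle\ge0\ \ \forall y\in C\},$$
$$VI(A,C)=\{z\in C:\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}.$$
We write $\operatorname{Fix}(S)$ for the fixed point set of a mapping $S$. Given $\alpha>0$, we call $A$ *$\alpha$-inverse-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad\forall x,y\in C.$$
Such a mapping is monotone and $1/\alpha$-Lipschitz.

Building on Yao, Liou and Yao [1], Zhang and Su [2] studied the following scheme; Wangkeeree [3] considered a related one for ordinary equilibrium problems. Given a contraction $f:C\to C$, nonexpansive mappings $S_n:C\to C$ and $x_1\in C$, choose $u_n\in C$, $y_n$ and $x_{n+1}$ by
$$
\begin{aligned}
&F(u_n,y)+\langle Ax_n,y-u_n\rangle+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
&y_n=P_C(u_n-\lambda_nAu_n),\\
&x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_nP_C(u_n-\lambda_nAy_n).
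\end{aligned}\tag{1.1}
$$
The control sequences $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\lambda_n\in(0,1)$ and $r_n\in(0,2\alpha]$ satisfy

- (C1) $\alpha_n+\beta_n+\gamma_n=1$;
- (C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C4) $\lambda_n\to0$;
- (C5) $\liminf r_n>0$.

Zhang and Su also impose two bounded-variation hypotheses:
$$\sum_n|r_{n+1}-r_n|<\infty,\qquad \sum_n\sup_{z\in B}\|S_{n+1}z-S_nz\|<\infty\ \text{ for bounded }B\subset C.\tag{1.2}$$
Their Theorem 3.1 asserts that $x_n$, $u_n$ and $y_n$ converge strongly to a specified common solution. It is the only theorem in its ten-article journal issue that is announced as a main result, and it is our subject.

That theorem cannot be proved as printed. It fails for every choice of control sequences with $\lambda_n=O(\alpha_n)$, and for every choice with $2\alpha-r_n=O(\alpha_n)$. We therefore add the condition

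- (C6) $\alpha_n=o(\lambda_n)$ and $\alpha_n=o(2\alpha-r_n)$,

whose second half is automatic if $\limsup r_n<2\alpha$. With (C6) in place of (1.2), we prove the whole conclusion. When $\lambda_n/\alpha_n$ and $(2\alpha-r_n)/\alpha_n$ have limits in $[0,\infty]$, as for power-law parameters, this covers every choice of control sequences for which the printed theorem is true. For oscillating ratios (C6) is still sufficient, but we do not claim that it is necessary.

The argument in [2] first establishes $x_{n+1}-x_n\to0$. It relies on lemmas of Suzuki, Xu and Aoyama et al., on Rockafellar's maximality theorem and on Opial's property. Later treatments of such iterations are shorter. They use Maingé's lemma [4], a sequence lemma such as that of Saejung and Yotkaew [5], or a general theorem on quasinonexpansive sequences [6, 7]. Those general theorems require asymptotic fixed points to be common fixed points, which can fail under (C4): the step maps in Example 3.3 tend to the identity.

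Our proof uses none of these results. We derive one inequality and examine it only at the indices where the squared error fails to drop by $\delta\alpha_n$. This threshold makes a separate sequence lemma unnecessary, and a single elementary lemma handles all three solution sets.

Several ingredients are due to others. The idea of looking only at indices where the error does not decrease is Maingé's [4], and our threshold is a variant of it and of [5]. Estimate (3.4) is Korpelevich's [8], and Lemma 2.1 is the form of Minty's lemma found in Blum and Oettli [9]. Ratio conditions like (C6) are familiar from iterative regularization. In particular, sharp thresholds of this kind, with scalar counterexamples, appear in [10] for viscosity iterations with vanishing resolvent parameters.

## 2 Preliminaries

The projection satisfies
$$\langle w-P_Cw,\,P_Cw-y\rangle\ge0\qquad\forall w\in H,\ y\in C.\tag{2.1}$$
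For $a,b,c\in H$ and $\gamma\in[0,1]$, expanding the squares gives
$$2\langle a-b,b-c\rangle=\|a-c\|^2-\|a-b\|^2-\|b-c\|^2,\tag{2.2}$$
$$\|(1-\gamma)a+\gamma b\|^2=(1-\gamma)\|a\|^2+\gamma\|b\|^2-\gamma(1-\gamma)\|a-b\|^2,\tag{2.3}$$
$$\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle.\tag{2.4}$$

The hypotheses on the bifunction are the usual ones. For all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these hypotheses the point $u_n$ in (1.1) exists [9]. This only shows that the scheme is well defined; our proof applies to any sequences satisfying (1.1).

**Lemma 2.1** (see [9]). *If $G:C\times C\to\mathbb R$ satisfies (A1)–(A4), then*
$$\{z\in C:G(z,y)\ge0\ \ \forall y\in C\}=\{z\in C:G(y,z)\le0\ \ \forall y\in C\},$$
*and this set is closed and convex.*

**Proof:** The inclusion $\subset$ follows from (A2). For $z$ in the right-hand set, $y\in C$ and $t\in(0,1)$, put $w=ty+(1-t)z$. Then
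$$0=G(w,w)\le tG(w,y)+(1-t)G(w,z)\le tG(w,y).$$
Dividing by $t$ and using (A3) gives $G(z,y)\ge0$. The right-hand set is closed and convex by (A4). ∎

If $S:C\to C$ is nonexpansive, then $I-S$ is monotone and continuous. The lemma therefore applies to
$$G_1(x,y)=F(x,y)+\langle Ax,y-x\rangle,\quad G_2(x,y)=\langle Ax,y-x\rangle,\quad G_3(x,y)=\langle x-Sx,y-x\rangle.$$
The corresponding sets are $EP$, $VI(A,C)$ and $\operatorname{Fix}(S)$. For the last one, take $y=Sz$ in $G_3(z,y)\ge0$.

## 3 Main Results

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4), let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $f:C\to C$ be a contraction with constant $\kappa\in[0,1)$. Let $S_n:C\to C$ be nonexpansive mappings converging pointwise to a mapping $S$ with $\operatorname{Fix}(S)=\bigcap_n\operatorname{Fix}(S_n)$, and suppose that*
$$\Omega=\operatorname{Fix}(S)\cap VI(A,C)\cap EP\ne\emptyset.$$
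*If (C1)–(C6) hold, then the sequences $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ of (1.1) converge strongly to the unique point $q$ with $q=P_\Omega f(q)$.*

**Proof:** The limit $S$ is nonexpansive, so $\Omega$ is closed and convex by Lemma 2.1. The contraction $P_\Omega f$ has a unique fixed point $q$, and
$$\langle f(q)-q,z-q\rangle\le0\qquad\forall z\in\Omega.\tag{3.1}$$
After discarding finitely many indices, we may assume $\lambda_n\le\alpha$. Put
$$t_n=P_C(u_n-\lambda_nAy_n),\quad s_n=\|x_n-q\|^2,\quad g_n=\langle Ay_n,y_n-q\rangle,\quad \mu_n=1-\frac{r_n}{2\alpha}\ge0.$$
Since $q\in VI(A,C)$,
$$g_n\ge\langle Ay_n-Aq,y_n-q\rangle\ge\alpha\|Ay_n-Aq\|^2.\tag{3.2}$$

**Step 1** (the basic inequality). Take $y=q$ in (1.1), add $F(q,u_n)+\langle Aq,u_n-q\rangle\ge0$, and use (A2). This gives
$$
\begin{aligned}
\tfrac1{r_n}\langle x_n-u_n,u_n-q\rangle&\ge\langle Ax_n-Aq,u_n-q\rangle\\
&\ge\alpha\|Ax_n-Aq\|^2-\|Ax_n-Aq\|\,\|x_n-u_n\|\ge-\tfrac1{4\alpha}\|x_n-u_n\|^2.
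\end{aligned}
$$
By (2.2),
$$\|u_n-q\|^2\le s_n-\mu_n\|x_n-u_n\|^2.\tag{3.3}$$
Next, (2.1) gives
$$\langle u_n-t_n,t_n-q\rangle\ge\lambda_n\langle Ay_n,t_n-q\rangle,\qquad \langle u_n-y_n,y_n-t_n\rangle\ge\lambda_n\langle Au_n,y_n-t_n\rangle.$$
Add these and use (2.2). Since $\lambda_n\|Au_n-Ay_n\|\le\|u_n-y_n\|$, we obtain
$$
\begin{aligned}
\|u_n-q\|^2-\|t_n-q\|^2&\ge2\lambda_ng_n+\|u_n-y_n\|^2+\|y_n-t_n\|^2+2\lambda_n\langle Au_n-Ay_n,y_n-t_n\rangle\\
&\ge2\lambda_ng_n.
\end{aligned}\tag{3.4}
$$
Thus $\|S_nt_n-q\|\le\|t_n-q\|\le\|u_n-q\|\le\|x_n-q\|$, and so
$$\|x_{n+1}-q\|\le\bigl(1-(1-\kappa)\alpha_n\bigr)\|x_n-q\|+\alpha_n\|f(q)-q\|\le\max\Bigl\{\|x_n-q\|,\frac{\|f(q)-q\|}{1-\kappa}\Bigr\}.$$
Hence $x_n$, $u_n$ and $t_n$ are bounded, and by (C4)
$$\|y_n-u_n\|\le\lambda_n\|Au_n\|\to0,\qquad\|t_n-u_n\|\le\lambda_n\|Ay_n\|\to0.\tag{3.5}$$
Finally, write
$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nS_nt_n+\alpha_n(f(x_n)-x_n).\tag{3.6}$$
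Applying (2.4), (2.3), (3.4) and (3.3) in turn gives
$$s_{n+1}\le s_n-\gamma_nD_n+\alpha_nb_n,\tag{3.7}$$
where $b_n=2\langle f(x_n)-x_n,x_{n+1}-q\rangle$ is bounded and
$$D_n=\mu_n\|x_n-u_n\|^2+2\lambda_ng_n+(1-\gamma_n)\|x_n-S_nt_n\|^2$$
is a sum of nonnegative terms.

**Step 2** (indices of slow descent). Fix $\delta>0$ and let
$$J=\{n:s_{n+1}>s_n-\delta\alpha_n\}.$$
This set is infinite, because $s_n\ge0$ and $\sum\alpha_n=\infty$. For $n\in J$, (3.7) gives
$$0\le\gamma_nD_n<\alpha_n(\delta+b_n).$$
By (C1)–(C3), $\gamma_n$ and $1-\gamma_n$ are eventually bounded away from $0$. So along $J$ we have $\alpha_n>0$, $b_n>-\delta$ and $D_n=O(\alpha_n)$. By (C6) and (C2), it follows that along $J$
$$x_n-u_n\to0,\qquad g_n\to0,\qquad x_n-S_nt_n\to0.\tag{3.8}$$
Then (3.6) gives $x_{n+1}-x_n\to0$ along $J$.

**Step 3** (weak cluster points of $\{x_n\}_{n\in J}$ lie in $\Omega$). Let $x_n\rightharpoonup z$ along an infinite subset of $J$, and take all limits in this step along that subset. Then $z\in C$, and $u_n,y_n,t_n\rightharpoonup z$ by (3.5) and (3.8). Also $t_n-S_nt_n\to0$, and $Ay_n\to Aq$ by (3.2). For $y\in C$, the scheme (1.1) and the monotonicity of $F$, $A$ and $I-S_n$ give
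$$
\begin{aligned}
G_1(y,u_n)&\le\bigl\langle Ax_n-Au_n+\tfrac1{r_n}(u_n-x_n),\,y-u_n\bigr\rangle\to0,\\
G_2(y,y_n)&\le\langle Ay_n,y_n-y\rangle=g_n+\langle Ay_n,q-y\rangle\to\langle Aq,q-y\rangle\le0,\\
\langle y-S_ny,t_n-y\rangle&\le\langle t_n-S_nt_n,t_n-y\rangle\to0.
\end{aligned}
$$
The first limit uses (C5). By (A4), each $G_i(y,\cdot)$ is weakly lower semicontinuous, and $S_ny\to Sy$ strongly. Hence $G_i(y,z)\le0$ for $i=1,2,3$, and Lemma 2.1 gives $z\in\Omega$.

**Step 4** ($x_n\to q$). Since $x_{n+1}-x_n\to0$ along $J$, we have along $J$
$$-\delta<b_n=2\langle f(x_n)-x_n,x_n-q\rangle+o(1)\le-2(1-\kappa)s_n+2\langle f(q)-q,x_n-q\rangle+o(1).$$
By boundedness, Step 3 and (3.1), the last inner product has upper limit at most $0$ along $J$. Therefore
$$\limsup_{n\in J}s_{n+1}=\limsup_{n\in J}s_n\le\frac{\delta}{2(1-\kappa)}.$$
For $m>\min J$, let $n$ be the largest element of $J$ below $m$. The sequence $s$ does not increase at indices outside $J$, so $s_m\le s_{n+1}$. Moreover $n\to\infty$ as $m\to\infty$. Thus $\limsup_m s_m\le\delta/(2(1-\kappa))$.

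As $\delta$ was arbitrary, $x_n\to q$. Then $u_n\to q$ by (3.3), and $y_n\to q$ by (3.5). ∎

**Remark 3.2.** The condition $\alpha_n=o(\lambda_n)$ was used only to show $z\in VI(A,C)$ in Step 3. It can therefore be omitted if $\operatorname{Fix}(S)\cap EP\subset VI(A,C)$.

We now show that neither half of (C6) can be omitted in general. Fix $\alpha>0$ and any control sequences satisfying (C1)–(C5). In both examples $H=\mathbb R$ and $S_n$ does not depend on $n$. Hence every hypothesis of [2, Theorem 3.1] holds whenever $\sum|r_{n+1}-r_n|<\infty$.

Both examples use the following observation. If $\sum\theta_n=\infty$ and, for large $n$,
$$\theta_n\in[0,1],\qquad x_{n+1}\ge(1-\theta_n)x_n+\theta_n,\tag{3.9}$$
then $1-x_{n+1}\le(1-\theta_n)(1-x_n)$, and so $\liminf x_n\ge1$.

**Example 3.3.** Suppose $\lambda_n\le M\alpha_n$ for large $n$. Take
$$C=[0,\infty),\quad Ax=1,\quad F(x,y)=x-y,\quad S_n=I,\quad f\equiv M+1.$$
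Then $EP=C$ and $\Omega=VI(A,C)=\{0\}$. Choosing $y=x_n$ in (1.1) gives $u_n=x_n$, so $t_n=\max\{x_n-\lambda_n,0\}$. For large $n$,
$$x_{n+1}\ge(1-\alpha_n)x_n+(M+1)\alpha_n-\lambda_n\ge(1-\alpha_n)x_n+\alpha_n.$$
By (3.9), $\liminf x_n\ge1$, although $q=0$. A concrete choice is $\alpha=r_n=1$, $\alpha_n=\lambda_n=1/(n+2)$ and $\beta_n=1/2$.

**Example 3.4.** Suppose $\rho_n:=2-r_n/\alpha\le M\alpha_n$ for large $n$. This includes $r_n\equiv2\alpha$, whatever $\lambda_n$ may be. Take
$$C=\mathbb R,\quad Ax=\tfrac1\alpha\max\{x,0\},\quad F=0,\quad S_n=-I,\quad f\equiv M+1.$$
The mapping $A$ is $\alpha$-inverse-strongly monotone, and $\Omega=\{0\}$. Here $u_n=x_n-(2-\rho_n)\max\{x_n,0\}$. For large $n$ we have $\rho_n<1$, so $u_n\le0$ and $y_n=t_n=u_n$. It follows that $S_nt_n=-u_n\ge(1-\rho_n)x_n$.

Thus (3.9) holds with $\theta_n=\alpha_n+\gamma_n\rho_n\le(M+1)\alpha_n$. Again $\liminf x_n\ge1$, although $q=0$.

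The examples also locate two errors in [2]. The passage to the limit in its (3.22) treats $(t_n-u_n)/\lambda_n$ as tending to $0$, whereas in Example 3.3 this quotient is eventually $-1$. Its Step 3 discards $-r_n\langle u_n-x^*,Ax_n-Ax^*\rangle$ as nonpositive, whereas in Example 3.4, with $x^*=0$, this term is eventually positive.

**Corollary 3.5.** *Fix $\alpha>0$ and control sequences satisfying (C1)–(C5), with $\alpha_n>0$ and $\sum|r_{n+1}-r_n|<\infty$. Suppose that $\lambda_n/\alpha_n$ and $(2\alpha-r_n)/\alpha_n$ have limits in $[0,\infty]$. Then the conclusion of [2, Theorem 3.1] holds for all data $H,C,F,A,f,\{S_n\},x_1$ admitted there if and only if (C6) holds.*

**Proof:** If both limits are infinite, then (C6) holds and Theorem 3.1 applies. If either is finite, then (C6) fails, and Example 3.3 or Example 3.4 contradicts the conclusion. ∎

## References

1. Yao, Y., Liou, Y.-C., Yao, J.-C.: An Extragradient Method for Fixed Point Problems and Variational Inequality Problems, *J. Inequal. Appl.* (2007), Article ID 38752.
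2. Zhang, H., Su, Y.: Strong Convergence Theorem for Generalized Equilibrium Problems and Countable Family of Nonexpansive Mappings, *Int. J. Optim. Theory Methods Appl.* 1 (2009) (1) 87–101.
3. Wangkeeree, R.: An Extragradient Approximation Method for Equilibrium Problems and Fixed Point Problems of a Countable Family of Nonexpansive Mappings, *Fixed Point Theory Appl.* (2008), Article ID 134148.
4. Maingé, P.-E.: Strong Convergence of Projected Subgradient Methods for Nonsmooth and Nonstrictly Convex Minimization, *Set-Valued Anal.* 16 (2008) 899–912.
5. Saejung, S., Yotkaew, P.: Approximation of Zeros of Inverse Strongly Monotone Operators in Banach Spaces, *Nonlinear Anal.* 75 (2012) 742–750.
6. Aoyama, K., Kimura, Y., Kohsaka, F.: Strong Convergence Theorems for Strongly Relatively Nonexpansive Sequences and Applications, *J. Nonlinear Anal. Optim.* 3 (2012) 67–77.
7. Aoyama, K., Kohsaka, F.: Viscosity Approximation Process for a Sequence of Quasinonexpansive Mappings, *Fixed Point Theory Appl.* (2014), 2014:17.
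8. Korpelevich, G. M.: The Extragradient Method for Finding Saddle Points and Other Problems, *Ekonomika i Mat. Metody* 12 (1976) 747–756.
9. Blum, E., Oettli, W.: From Optimization and Variational Inequalities to Equilibrium Problems, *Math. Student* 63 (1994) 123–145.
10. *Sharp Vanishing-Resolvent Thresholds for Viscosity Equilibrium and Split Fixed-Point Iterations*, preprint, arXiv:2612.09454 (2026).
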